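# Minimax Estimation of the Average Unit Gradient for Misspecified Varying-Coefficient Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract** In the model averaging method of Liu, Zou, Zhao and Yang, the index of each candidate model is an average of estimated gradients scaled to unit length. This paper identifies the limit of that average, with a smooth trimming weight, and asks how accurately any method can estimate it when the candidate may be wrong. The data are i.i.d. and of fixed dimension, with bounded regressors and light-tailed responses. The coefficient functions and the nondegenerate design have Hölder smoothness $\alpha>2$ in $q\ge2$ index variables. Over the class in which the Hessians have rank at least $d$, uniformly, at the critical points, root-$n$ estimation is possible if and only if $d\ge5$ and $\alpha\ge2+q/4$. The minimax rate is found up to constants when $d\ge3$ and $\alpha>1+q/4$, and the minimax exponent is found when $d\le2$.

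**Keywords** Average derivative, critical point, minimax rate, model misspecification, varying-coefficient single-index model.

## 1 Introduction

The varying-coefficient single-index model (VCSIM) of Xia and Li [1] describes a response by $x^{\mathrm T}g(z^{\mathrm T}\beta)$. Every coefficient function then has a gradient parallel to $\beta$, so the index can be recovered from estimated gradients. This is the principle of average derivative estimation [2, 3].

Liu, et al. [4] average several VCSIMs, all of which may be misspecified. Their index estimator has an unusual feature: each estimated gradient is divided by its length before the average is taken. Their Condition 1 assumes that this estimator has a limit $\beta^*$, and their Condition 4 requires the smoothing matrices at the estimator and at $\beta^*$ to be close. The limit is not identified there. We ask what $\beta^*$ is and how accurately it can be learned. A root-$n$ rate might be expected, since it holds under regularity conditions for ordinary average derivatives [2] and for misspecified least squares indices [5].

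The limit turns out to be an integral of a function of the gradient, and that function is discontinuous at zero. The closest theory is for smooth integrands. Following Bickel and Ritov [6], Birgé and Massart [7] found the smoothness needed to estimate such integrals of a density and its derivatives at the root-$n$ rate. Samarov [8] studied functionals of regression derivatives, and Koltchinskii and Li [9] treat general smooth functionals. For irregular functionals, Lepski, et al. [10] studied $L_r$ norms, and Chen and Gao [11] obtained the rate $n^{-\alpha/(2\alpha+d)}$ for integrals over submanifolds of codimension $d$. Saidi and Kuchibhotla [12] give pointwise rates for local linear estimates of an index direction. To our knowledge, the minimax rate for an average of unit gradients has not been studied.

Our contribution has two parts. First, we show that the rate is governed by the rank $d$ of the Hessian at the critical points. With enough smoothness, it is polynomially slower than root-$n$ for $d\le3$, equals $\sqrt{\log n/n}$ for $d=4$, and is root-$n$ for $d\ge5$. Generic coefficient functions have $d=q$, so it is a *small* number of index variables that rules out the parametric rate. Second, we construct an estimator that attains the minimax rate for $d\ge3$, $\alpha>1+q/4$, and the minimax exponent for $d\le2$. It uses a bandwidth suited to each size of the gradient.

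Section 2 defines the target and the estimator. Section 3 states the conditions and results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model Setup and Estimation Frame

We fix one candidate model and omit its subscript. Let $(x_i,z_i,y_i)$, $i=1,\dots,n$, be i.i.d., with $x_i\in\mathbb R^p$, $z_i\in\mathbb R^q$ and $q\ge2$. Let $f$ be the density of $z$, and define

$$\Gamma(z)=\mathbb E(xx^{\mathrm T}\mid z),\qquad \varphi(z)=(\varphi_1(z),\dots,\varphi_p(z))^{\mathrm T}=\Gamma(z)^{-1}\mathbb E(xy\mid z).$$

Neither linearity in $x$ nor a single-index structure is assumed.

Put $Q=[-1,1]^q$ and $Q_0=[-1/2,1/2]^q$. To remove boundary effects, fix a $C^\infty$ weight $0\le\omega\le1$ that is supported in the interior of $Q$ and equals one on $Q_0$. Write $N(v)=v/\|v\|$, with $N(0)=0$.

### 2.1 The Target of the Index Estimator

Let $\widehat{\dot\varphi}_j$ be the local linear estimator of $\nabla\varphi_j$ from (2.4) of [4], with bandwidth $h_0$. With the weight inserted, the estimator (2.5) of [4] and its population version are

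$$\widehat\beta=\frac1{np}\sum_{i=1}^n\sum_{j=1}^p\omega(z_i)N\big(\widehat{\dot\varphi}_j(z_i)\big),\qquad 
\beta^*=\frac1p\sum_{j=1}^p\mathbb E\{\omega(z)N(\nabla\varphi_j(z))\}.\tag{2.1}$$

### 2.2 A Multiscale Estimator

The construction uses the constants $\alpha,d,L$ of Section 3. It suffices to estimate one coordinate $T$ of $\int\omega fN(\nabla\varphi_j)$, for one $j$. We suppress the coordinate in the notation.

**Step 1** Split the functional by the size of the gradient. Regard $W=(1,xx^{\mathrm T},xy)$ as a vector, and put

$$U=f\,\mathbb E(W\mid z)=(f,f\Gamma,f\Gamma\varphi),\qquad J=(U,\nabla U).$$

Both $f$ and $\nabla\varphi_j$ are rational functions of $J$. Under Condition 2, the values of $J$ lie in a known compact set near which these functions are smooth. Multiplying them by a cutoff equal to one near that set gives $A,V\in C_c^\infty$ with $A(J)=f$ and $V(J)=\nabla\varphi_j$.

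Let $0\le\chi\le1$ be smooth, zero on $[0,1/2]$ and one on $[1,\infty)$. Put $\chi_1=\chi$, and $\chi_t(r)=\chi(r/t)-\chi(r/(2t))$ for $t=1/2,1/4,\dots$. Define

$$F_t(I)=A(I)N(V(I))\chi_t(\|V(I)\|),\qquad F_t^\circ(I)=F_t(I)-\langle DF_t(I),I\rangle .$$

**Step 2** Estimate each piece. Set

$$h=n^{-1/(2\alpha+q)},\quad \delta=h^{\alpha-1},\quad \ell=n^{-1/(2\alpha+d)},\quad H_*=n^{-2/(4\alpha+q)}.$$

If $d\le2$, take $H_t=h$ and $m=0$. If $d\ge3$, take

$$H_t=h^\theta H_*^{1-\theta}\quad\text{for } t=\delta^\theta,\ 0\le\theta\le1,\tag{2.2}$$

and an integer $m$ with $(m+1)(4\alpha-4-q)\ge8(\alpha-1)$. This requires $\alpha>1+q/4$.

From the first half of the data, take disjoint subsamples $\mathcal D_0,\dots,\mathcal D_m$ whose sizes are independent Poisson variables with mean $\nu=n/\{4(m+1)\}$. If the data run out, return zero. Let $K\in C^\infty$ be even and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. With $K_H=H^{-q}K(\cdot/H)$, put

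$$\widehat U_r(z)=\nu^{-1}\sum_{i\in\mathcal D_r}K_{H_t}(z-z_i)W_i,\qquad \widehat J_r=(\widehat U_r,\nabla\widehat U_r).$$

For a smooth function $\Phi$, define at each $z$

$$\mathcal E_t[\Phi]=\sum_{k=0}^m\frac1{k!}D^k\Phi(\widehat J_0)[\widehat J_1-\widehat J_0,\dots,\widehat J_k-\widehat J_0].$$

This split-sample Taylor correction is taken from [9]; see also [13].

**Step 3** Evaluate the linear part on the second half $\mathcal I$. For $G=(G^0,G^1,\dots,G^q)$, arranged like $J$, write $G^\dagger=G^0-\sum_k\partial_kG^k$. Let $\widehat G_t=\omega\,\mathcal E_t[DF_t]$. Put $\widehat\Psi_t=\widehat G_t^\dagger$ if $t\ge\ell$, and $\widehat\Psi_t=K_\ell*\widehat G_t^\dagger$ if $t<\ell$. Summing over dyadic $t\in[\delta,1]$, define

$$\widehat T=\sum_t\Big\{\int\omega\,\mathcal E_t[F_t^\circ]+\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\langle\widehat\Psi_t(z_i),W_i\rangle\Big\}.\tag{2.3}$$

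Truncate $\widehat T$ to $[-2,2]$, and repeat with the halves exchanged. Averaging over the two versions and over $j$ gives the estimator $\widetilde\beta$.

## 3 Minimax Optimality

Fix $\alpha>2$, $d\in\{1,\dots,q\}$ and a sufficiently large $L$, depending on $p,q,\alpha$. Limits are taken as $n\to\infty$. Constants in $\lesssim$ and $\asymp$ depend on neither $n$ nor the distribution of the data.

**Condition 1** $\|x\|\le L$, and $\mathbb E(e^{|y|}\mid z)\le L$ on $Q$.

This condition allows heteroscedasticity and omitted variables.

**Condition 2** The entries of $f$, $\Gamma$ and $\varphi$ have $C^\alpha(Q)$ norms at most $L$. On $Q$, $f\ge1/L$ and $\lambda_{\min}(\Gamma)\ge1/L$.

The norm controls the derivatives up to order $\lceil\alpha\rceil-1$, and the Hölder constants of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones. The design distribution is unknown.

**Condition 3** For every $j$ and $z\in Q$,
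$$\|\nabla\varphi_j(z)\|+\mathrm{sv}_d\{\nabla^2\varphi_j(z)\}\ge1/L,$$
where $\mathrm{sv}_d$ is the $d$th largest singular value.

This holds for large $L$ if $\varphi_j$ is a function of $d$ linearly independent indices and has only nondegenerate critical points in those indices. Thus $d=1$ covers correct VCSIMs with nondegenerate turning points, and their small $C^2$ perturbations. The case $d=q$ describes generic misspecification.

**Proposition 3.1** *Assume Conditions 1–3. Let the local linear kernel be continuous, nonnegative, compactly supported and positive at zero. If $h_0\to0$ and $nh_0^{q+2}\to\infty$, then $\widehat\beta\to\beta^*$ in probability.*

Let $\mathcal P_d$ be the class of distributions satisfying Conditions 1–3, and define

$$\mathcal R_n=\inf_{\check\beta}\sup_{P\in\mathcal P_d}\big(\mathbb E_P\|\check\beta-\beta^*\|^2\big)^{1/2},$$

where the infimum is over all estimators. Put

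$$a_n=\begin{cases}n^{-(\alpha+d-2)/(2\alpha+d)},&d\le3,\\ (\log n/n)^{1/2},&d=4,\\ n^{-1/2},&d\ge5,\end{cases}\qquad 
b_n=\begin{cases}n^{-d(\alpha-1)/(2\alpha+q)},&d\le2,\\ n^{-4(\alpha-1)/(4\alpha+q)},&d\ge3.\end{cases}$$

**Theorem 3.2** *Let $\alpha>2$.*

*(i) If $d\ge3$ and $\alpha>1+q/4$, then $\mathcal R_n\asymp a_n+b_n$.*

*(ii) If $d\le2$, then for every fixed $\epsilon>0$,*
$$a_n+n^{-\epsilon}b_n\lesssim\mathcal R_n\lesssim a_n+b_n(\log n)^{d-1}.$$

*In both cases $\widetilde\beta$ attains the upper bound.*

The term $a_n$ is the cost of the linear part of the functional. For $d\ge3$, $b_n$ is the usual cost of a quadratic functional of a gradient [6, 7]. For $d\le2$, a larger cost appears, caused by small ripples along the critical set.

**Corollary 3.3** *For every $\alpha>2$, $\mathcal R_n=O(n^{-1/2})$ if and only if $d\ge5$ and $\alpha\ge2+q/4$.*

**Theorem 3.4** *Let $d\ge5$ and $\alpha>2+q/4$. For each $P\in\mathcal P_d$,*
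$$\sqrt n(\widetilde\beta-\beta^*)=n^{-1/2}\sum_{i=1}^ns(x_i,z_i,y_i)+o_p(1),$$
*where*
$$s=\frac1p\sum_{j=1}^p\Big[\omega N(\nabla\varphi_j)-\frac{\operatorname{div}\{\omega f\,DN(\nabla\varphi_j)\}}{f}\,(\Gamma^{-1}x)_j\,(y-x^{\mathrm T}\varphi)\Big]-\beta^*$$
*has mean zero and finite variance. The divergence is taken row by row, off the critical set. In particular, $\widetilde\beta$ is asymptotically normal.*

This formula explains the threshold. The divergence can be of order $\|\nabla\varphi_j\|^{-2}$, and $\|u\|^{-2}$ is square integrable near the origin of $\mathbb R^d$ exactly when $d>4$.

## 4 Examples

**Correct specification.** If $\varphi_j(z)=g_j(z^{\mathrm T}\beta)$ with $\|\beta\|=1$, then

$$\beta^*=\beta\cdot p^{-1}\sum_j\mathbb E\{\omega(z)\operatorname{sign}g_j'(z^{\mathrm T}\beta)\}.$$

The multiplier can vanish when the links turn or have opposite slopes. The simulations in [4] use increasing exponential links, which have no critical points.

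Our lower bounds do not apply to the estimation of $\beta$ in a model known to be correct. For $d=1$, however, the bound $n^{-\epsilon}b_n$ is proved with vanishing perturbations of a correct model.

**Dependence on dimension and rank.** For $\alpha=4$, Theorem 3.2 gives $\mathcal R_n=n^{-\gamma+o(1)}$ with the following exponents.

| $d=q$ | 2 | 3 | 4 | 5–8 | 9 | 10 |
|---|---|---|---|---|---|---|
| $\gamma$ | 2/5 | 5/11 | 1/2 | 1/2 | 12/25 | 6/13 |

| $d$, with $q=8$ | 1 | 2 | 3 | 4 | 5–8 |
|---|---|---|---|---|---|
| $\gamma$ | 3/16 | 3/8 | 5/11 | 1/2 | 1/2 |

The entries for $d=4$ carry a factor $\sqrt{\log n}$. The first table shows two opposing effects: more index variables weaken the singularity, but they demand more smoothness.

## 5 Conclusion

The trimmed index estimator of [4] converges to an average unit gradient. Under Conditions 1–3, this limit is uniformly root-$n$ estimable exactly when $d\ge5$ and $\alpha\ge2+q/4$.

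Three questions remain. First, for $d\le2$ the factors smaller than any power of $n$ are undetermined when $b_n\ge a_n$. Second, for $d\ge3$ and $\alpha\le1+q/4$ we exclude the root-$n$ rate but do not find the minimax rate. Third, $\widetilde\beta$ uses $\alpha$, $d$ and $L$, and adaptation to them is open.

## Appendix

**Lemma A.1** *For $t>0$ and any ball $B$ of radius $r\le1$,*
$$\operatorname{vol}\{z\in B\cap Q:\|\nabla\varphi_j(z)\|\le t\}\lesssim t^dr^{q-d}.$$

*Proof* The claim is trivial for $t\ge1/(2L)$. By a covering argument, we may take $r$ so small that the Hessian varies by at most $1/(4L)$ on $B\cap Q$.

Suppose $t<1/(2L)$ and the set contains $z_0$. Condition 3 gives a $d$-dimensional subspace $E$ on which $\|\nabla^2\varphi_j(z_0)u\|\ge\|u\|/(2L)$. Hence $\|\nabla\varphi_j(z)-\nabla\varphi_j(z')\|\ge\|z-z'\|/(4L)$ whenever $z,z'\in B\cap Q$ and $z-z'\in E$. Every slice of the set parallel to $E$ therefore has diameter at most $8Lt$. Apply Fubini's theorem. ∎

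Put $w_t=(1+\|\nabla\varphi_j\|/t)^{-q-3}$. Summing over dyadic levels of $\|\nabla\varphi_j\|$ gives

$$\int_{B\cap Q}w_t\lesssim t^dr^{q-d},\qquad \int_Qw_t\lesssim t^d.\tag{A.1}$$

### Proving Proposition 3.1

Condition on $z_1=z\in\operatorname{supp}\omega$, and use the regressors $x_i\otimes(1,(z_i-z)^{\mathrm T}/h_0)^{\mathrm T}$. The weighted Gram matrix, divided by $nh_0^q$, converges in probability to the Kronecker product of $f(z)\Gamma(z)$ and a positive definite matrix of kernel moments.

Since $\mathbb E\{x(y-x^{\mathrm T}\varphi(z))\mid z\}=0$, the equally normalized score at $(\varphi(z),h_0\nabla\varphi(z))$ is $O_p\{h_0^2+(nh_0^q)^{-1/2}\}$. The first observation contributes only $O_p\{(nh_0^q)^{-1}\}$ to either quantity. Thus $\widehat{\dot\varphi}_j(z)\to\nabla\varphi_j(z)$ in probability.

By Lemma A.1, the limit is nonzero almost everywhere. Bounded convergence gives $\mathbb E\,\omega(z_1)\|N(\widehat{\dot\varphi}_j(z_1))-N(\nabla\varphi_j(z_1))\|\to0$. Exchangeability and the law of large numbers finish the proof. ∎

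### Proving the Upper Bounds in Theorem 3.2

The data run out with probability $O(e^{-cn})$, and the estimator is bounded. We may therefore treat $\mathcal D_0,\dots,\mathcal D_m$ as independent Poisson processes, independent of the second half, and study (2.3) before truncation. Write $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

Let $T_t=\int\omega F_t(J)$. Lemma A.1 gives $|T-\sum_tT_t|\lesssim\delta^d$. Let $Z_t$ be the sample average in the $t$th term of (2.3), centered conditionally on the first half. By integration by parts, its conditional mean before centering is $\int\langle\widehat G_t,J\rangle+B_t$, where

$$B_t=1\{t<\ell\}\int\langle\widehat G_t,K_\ell*J-J\rangle.$$

Linearity of $\mathcal E_t$ then gives

$$\widehat T-T=\sum_t\Big(\int\omega R_t+B_t+Z_t\Big)+O(\delta^d).\tag{A.2}$$

Here $R_t(z)=\mathcal E_t[\Lambda](z)$, where, with $J=J(z)$,

$$\Lambda(I)=F_t(I)+\langle DF_t(I),J-I\rangle-F_t(J).$$

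**Pointwise bounds.** Fix $z\in\operatorname{supp}\omega$, and write $H=H_t$ and $\sigma=\sigma_t=(nH^{q+2})^{-1/2}$. Since $H\le h$, we have $H^{\alpha-1}\le\sigma$. Also $\sigma\le t$, because $\sigma=\delta$ for $d\le2$, and $\sigma_t/t=\sigma_1^{1-\theta}\le1$ for $d\ge3$.

The mean $\bar J=\mathbb E\widehat J_r=K_H*J$ satisfies $\|\bar J-J\|\lesssim H^{\alpha-1}$ and $\|\nabla\bar J\|\lesssim1$. For $k\ge2$, the $k$th cumulant of a coordinate of $\widehat J_r$ is $O(n^{1-k}H^{q-k(q+1)})$. This is $O(\sigma^k)$, since $nH^q\ge1$. One more derivative costs a factor $H^{-k}$. Hence, for every fixed $k$,

$$\|\widehat J_r-J\|_k\lesssim\sigma,\qquad\|\nabla\widehat J_r-\nabla\bar J\|_k\lesssim\sigma/H.\tag{A.3}$$

Put $\Xi=\|\bar J-J\|+\sum_r\|\widehat J_r-J\|$. Let $Y$ be the indicator of $\|\nabla\varphi_j(z)\|\le C(t+\Xi)$, for a large constant $C$. Markov's inequality, (A.3) and $\sigma\le t$ give $\|Y\|_k\lesssim w_t(z)$ for every fixed $k$.

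Since $V$ is Lipschitz, $\|D^kF_t(I)\|\lesssim t^{-k}Y$ on the ball $\|I-J\|\le\Xi$. Moreover, $\Lambda(J)=0$ and $D\Lambda(I)=D^2F_t(I)[J-I,\cdot]$. On that ball, therefore,

$$|\Lambda(I)|\lesssim t^{-2}\|I-J\|^2Y,\qquad\|D\Lambda\|\lesssim t^{-2}\Xi Y,\qquad\|D^k\Lambda\|\lesssim t^{-k}(1+\Xi/t)Y.$$

By independence, $\mathbb E(R_t\mid\mathcal D_0)$ is the Taylor polynomial of $\Lambda$ of order $m$ at $\widehat J_0$, evaluated at $\bar J$. Taylor's theorem and Hölder's inequality yield

$$\|R_t\|_2\lesssim(\sigma/t)^2w_t,\qquad|\mathbb ER_t|\lesssim\{t^{-2}H^{2\alpha-2}+(\sigma/t)^{m+1}\}w_t.\tag{A.4}$$

The same bounds apply to the terms of $\mathcal E_t[DF_t]$. Differentiating one of them in $z$ either raises the order of the derivative of $F_t$ and inserts $\nabla\widehat J_0$, or replaces one factor $\widehat J_r-\widehat J_0$ by its gradient. Thus (A.3) gives

$$\|\widehat G_t\|_2\lesssim t^{-1}w_t,\qquad\|\widehat G_t^\dagger\|_2\lesssim t^{-2}(1+\sigma/H)w_t.\tag{A.5}$$

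**The nonlinear terms.** If $d\le2$, then $\delta^d=b_n$, and (A.1) and (A.4) give

$$\sum_t\Big\|\int\omega R_t\Big\|_2\lesssim\delta^2\sum_tt^{d-2}\lesssim b_n(\log n)^{d-1}.$$

Let $d\ge3$. The variables $R_t(z)$ and $R_t(z')$ are independent when $\|z-z'\|>2H$. So the variance of $\int\omega R_t$ is $O(H^q\int\omega^2\,\mathbb ER_t^2)$, and

$$\Big\|\int\omega R_t\Big\|_2\lesssim t^{d-2}H^{2\alpha-2}+t^d(\sigma/t)^{m+1}+S_t,\tag{A.6}$$

where

$$S_t=(\sigma/t)^2(t^dH^q)^{1/2}=n^{-1/2}t^{d/2-2}\sigma/H.$$

By (2.2), the logarithm of each term in (A.6) is affine in $\theta$, so it suffices to examine the endpoints. At $t=1$, the first and third terms equal $b_n$, and the second is at most $b_n$ by the choice of $m$. At $t=\delta$, the three terms are

$$\delta^d,\qquad\delta^d,\qquad n^{-1/2}h^{d/2-2}(\delta/h)^{d/2-1}.$$

For some $c>0$ we have $\delta^d\le\delta^3\le n^{-c}b_n$, because $4\alpha>q$. The last term is at most $n^{-c}a_n$, because $\alpha>2$ and $\ell\le h\le1$. Hence (A.6) is $O\{(a_n+b_n)t^{c'}\}$ for some $c'>0$. Its sum over dyadic $t$ is $O(a_n+b_n)$.

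**The linear terms with $t\ge\ell$.** If $\Psi$ is supported in $Q$ and independent of the second half, the centered average of $\langle\Psi(z_i),W_i\rangle$ has second moment $O(n^{-1}\int\mathbb E\|\Psi\|^2)$. Also,

$$\sum_{t\ge\ell}t^{-2}w_t\lesssim(\ell+\|\nabla\varphi_j\|)^{-2},\qquad\int_Q(\ell+\|\nabla\varphi_j\|)^{-4}\lesssim na_n^2.$$

The second bound holds because, by Lemma A.1, the integral is $O(\ell^{d-4})$, $O(\log n)$ or $O(1)$ according as $d<4$, $d=4$ or $d>4$. Therefore (A.5) gives

$$\Big\|\sum_{t\ge\ell}Z_t\Big\|_2\lesssim a_n+1\{d\ge3\}\sum_tS_t\lesssim a_n+b_n.$$

For $d\le2$ we used $\sigma/H=\delta/h\le1$.

**The linear terms with $t<\ell$.** Move the derivative in $K_\ell*\widehat G_t^\dagger$ onto the kernel. This gives

$$\|\widehat\Psi_t(z)\|_2\lesssim(t\ell)^{-1}\bar w_t(z),\qquad\bar w_t(z)=\ell^{-q}\int_{B(z,\ell)\cap Q}w_t.$$

By (A.1), $\sup\bar w_t\lesssim(t/\ell)^d$ and $\int\bar w_t\lesssim t^d$. Since $n^{-1/2}=\ell^{\alpha+d/2}$ and $\|K_\ell*J-J\|\lesssim\ell^{\alpha-1}$,

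$$\|Z_t\|_2+\|B_t\|_2\lesssim t^{d-1}\ell^{\alpha-1}.$$

For $d\ge2$, the sum over $t<\ell$ is $O(\ell^{\alpha+d-2})=O(a_n)$. For $d=1$, it is $O(\ell^{\alpha-1}\log n)=O(b_n)$, since $q\ge2$. Substitution in (A.2) completes the proof. ∎

### Proving the Lower Bounds in Theorem 3.2

Let $z$ be uniform on $Q$, $x$ uniform on $\{-1,1\}^p$, and $\varepsilon$ standard normal, all independent. Set $y=x^{\mathrm T}\varphi(z)+\varepsilon$, with $\varphi_1=\phi$ and $\varphi_j(z)=e_1^{\mathrm T}z$ for $j\ge2$. The experiment is equivalent to observing $(z_i,\phi(z_i)+\varepsilon_i)$. Up to a fixed factor and shift, the target is

$$\mathcal T(\phi)=\int\omega N(\nabla\phi).$$

Write $z=(u,v)$ with $u\in\mathbb R^d$. Every $\phi$ below is $e_1^{\mathrm T}z$ or $\|u\|^2/2$, plus a perturbation of $C^2$ norm $o(1)$. The perturbation has $C^\alpha$ norm at most one when the constant $c$ is small. Thus all these distributions lie in $\mathcal P_d$ for large $n$.

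We use the method of two priors [14, Chapter 2]. Suppose two priors give sample distributions at total variation distance at most $1/2$. Suppose also that, with prior probabilities tending to one, a coordinate of $\mathcal T$ lies in two respective intervals at distance $r_n$. Then $\mathcal R_n\gtrsim r_n$. For two fixed functions, the Kullback–Leibler divergence is $n\mathbb E\{\phi(z)-\phi'(z)\}^2/2$.

**The term $a_n$.** Comparing $e_1^{\mathrm T}z$ with $(e_1+cn^{-1/2}e_2)^{\mathrm T}z$ gives $\mathcal R_n\gtrsim n^{-1/2}$.

Let $2\le d\le4$. Choose a smooth nonzero $\psi\ge0$ supported in $\{1/2<\|u\|<1,\ u_1>0\}$. Put $\bar\omega(u)=\int\omega(u,v)\,dv$, with $\bar\omega=\omega$ if $d=q$. Adding $\eta t^2\psi(u/t)$ to $\|u\|^2/2$ changes $\mathcal T_1$ by

$$t^d\int\bar\omega(tu)\{N_1(u+\eta\nabla\psi)-N_1(u)\}\,du=\eta t^d\{c_\psi+O(t+\eta)\}.$$

Since $\Delta N_1=-(d-1)u_1/\|u\|^3$ in $\mathbb R^d$, integration by parts gives

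$$c_\psi=\bar\omega(0)(d-1)\int\psi(u)u_1\|u\|^{-3}du>0.$$

The perturbation has $C^\alpha$ norm $O(\eta t^{2-\alpha})$ and divergence $O(n\eta^2t^{d+4})$.

For $d=2,3$, take $t=\ell$ and $\eta=c\ell^{\alpha-2}$. The divergence is $O(c^2)$, and the separation is of order $\ell^{\alpha+d-2}=a_n$.

For $d=4$, add these perturbations over all dyadic $t\in[n^{-2\kappa},n^{-\kappa}]$, where $\kappa=1/(4\alpha+8)$, with $\eta_t=c(n\log n)^{-1/2}t^{-4}$. Their supports are disjoint, and their total $C^\alpha$ norm is $O\{(\log n)^{-1/2}\}$. The divergence is $O(c^2)$, and the separation is of order $\sum_t\eta_tt^4\asymp(\log n/n)^{1/2}$.

For $d=1$, we have $a_n\le n^{-\epsilon}b_n$ for small $\epsilon$, so the bound for $b_n$ below suffices.

The remaining bounds use moment matching, as in [10].

**Lemma A.2** *Let $\phi_\xi=\phi_0+\sum_{r=1}^M\xi_r\zeta_r$, where the $\zeta_r$ are supported in disjoint cubes of side $2\tau$, $|\zeta_r|\lesssim\tau^\alpha$ and $n\tau^q\ge1$. Let $\pi_0,\pi_1$ be fixed finitely supported laws with equal moments of orders below $k$. The sample distributions under $\xi\sim\pi_0^{\otimes M}$ and $\xi\sim\pi_1^{\otimes M}$ have squared Hellinger distance $O\{M(n\tau^{2\alpha+q})^k\}$.*

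*Proof* Given the design, the cubes are independent. A sufficient statistic $X$ for cube $r$ is normal with mean $\xi_r\lambda$ and variance one, where $\lambda^2=\sum_i\zeta_r(z_i)^2$. Its mixture densities relative to the standard normal law are

$$p_a=\int e^{\xi\lambda X-\xi^2\lambda^2/2}\,d\pi_a(\xi),\qquad a=0,1.$$

Their derivatives in $\lambda$ of orders below $k$ agree at zero. For $\lambda\le1$, Taylor's theorem gives $|p_1-p_0|\lesssim\lambda^ke^{C|X|}$, while $p_0\gtrsim e^{-C|X|}$. The squared Hellinger distance for the cube is thus $O(\lambda^{2k})$, a bound that is trivial for $\lambda>1$. Binomial moments give $\mathbb E\lambda^{2k}\lesssim(n\tau^{2\alpha+q})^k$. Sum over the cubes. ∎

**The term $b_n$ for $d\ge3$.** We use the random-sign construction of [6, 7]. Place $M\asymp\tau^{-q}$ disjoint cubes of side $2\tau$ in $Q_0$, with centers $z^r$. Take $\phi_0=e_1^{\mathrm T}z$ and $\zeta_r=c\tau^\alpha\psi((z-z^r)/\tau)$, where now $0\ne\psi\in C_c^\infty((-1,1)^q)$. Let $\pi_0$ be the point mass at zero and $\pi_1$ uniform on $\{-1,1\}$.

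For $\|w\|<1$ we have $1-N_1(e_1+w)\ge w_2^2/8$. So $\mathcal T_1(\phi_0)-\mathcal T_1(\phi_\xi)\gtrsim\tau^{2\alpha-2}$ for every sign vector $\xi$. Take $\tau$ to be a small multiple of $H_*$. Then $n\tau^q\to\infty$, and Lemma A.2 with $k=2$ gives the small bound $O(n^2\tau^{4\alpha+q})$. Hence $\mathcal R_n\gtrsim b_n$.

**The term $b_n$ for $d\le2$.** If $d=q=2$, then $b_n\le a_n$, so assume $d<q$. Let $\rho(u)$ be smooth, supported in the open unit ball, and equal to one for $\|u\|\le1/2$. Let $g\in C_c^\infty((-1,1)^{q-d})$. In a cube of side $2\tau$ in $Q_0$ with center $(0,v^r)$, add

$$\eta\tau^2\rho(u/\tau)\,g((v-v^r)/\tau),\qquad\eta=c\tau^{\alpha-2},$$

to $\|u\|^2/2$. Outside such cubes the integrand of $\mathcal T_{d+1}$ is zero. With $\partial=\partial/\partial v_1$, the cube contributes

$$\tau^q\iint\frac{\eta\rho\,\partial g}{(\|u+\eta g\nabla\rho\|^2+\eta^2\rho^2\|\nabla g\|^2)^{1/2}}\,du\,dv.\tag{A.7}$$

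For $\|u\|>1/2$, the integrand is $\eta\rho\,\partial g/\|u+\eta g\nabla\rho\|+O(\eta^3)$. For fixed $u$, the main term is the $v_1$-derivative of a function of $g(v)$, so it integrates to zero.

For $\|u\|\le1/2$, apply the following with $a=\eta\|\nabla g\|$:

$$\int_{\|u\|\le1/2}\frac{du}{(\|u\|^2+a^2)^{1/2}}=\begin{cases}-2\log a+O(a^2),&d=1,\\ \pi-2\pi a+O(a^2),&d=2.\end{cases}$$

Since $\int\partial g=0$, (A.7) equals

$$-\tau^q\eta^d\Big\{\int\Theta(\nabla g)\,dv+O(\eta)\Big\},\qquad
\Theta(w)=\begin{cases}2w_1\log\|w\|,&d=1,\\2\pi w_1\|w\|,&d=2,\end{cases}\tag{A.8}$$

with $\Theta(0)=0$.

Choose $g_0,g_1\in C_c^\infty((-1,1)^{q-d})$ with $g_1\ne0$ and $\nabla g_0=e_1$ on the support of $g_1$. We claim that $\iota(\xi)=\int\Theta(\nabla g_0+\xi\nabla g_1)$ is not a polynomial. Consider the even function

$$\iota(\xi)+\iota(-\xi)-2\iota(0)=\int\{\Theta(e_1+\xi\nabla g_1)+\Theta(e_1-\xi\nabla g_1)-2\Theta(e_1)\}\,dv.$$

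It vanishes at zero. It is positive for small $\xi\ne0$, because the Hessian of $\Theta$ at $e_1$ is twice the identity for $d=1$, and $2\pi\operatorname{diag}(2,1,\dots,1)$ for $d=2$. It is $O(|\xi|)$ at infinity, because $\Theta$ is odd and $\Theta(w+e_1)-\Theta(w-e_1)=O(1+\|w\|)$. No even polynomial has these properties, which proves the claim.

Consequently, for each $k$, some $k$th divided difference of $\iota$ is nonzero. A $k$th divided difference is a finitely supported signed measure that annihilates polynomials of degree below $k$. Its normalized positive and negative parts give laws $\pi_0,\pi_1$ as in Lemma A.2, with $\int\iota\,d\pi_0\ne\int\iota\,d\pi_1$.

Now use $M\asymp\tau^{-(q-d)}$ disjoint cubes, with $g=g_0+\xi_rg_1$ in cube $r$. By (A.8) and the law of large numbers, the two priors separate $\mathcal T_{d+1}$ by an amount of order

$$M\tau^q\eta^d\asymp\tau^{d(\alpha-1)}.$$

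Take $\tau=h^{1+\epsilon}$ with $\epsilon>0$ small, and $k>1/\epsilon$. Then $n\tau^q\ge1$, and the bound in Lemma A.2 is $O(n^{1-k\epsilon})\to0$. Hence $\mathcal R_n\gtrsim b_n^{1+\epsilon}\ge n^{-\epsilon}b_n$. ∎

### Proving Corollary 3.3

Sufficiency follows from Theorem 3.2(i). The proof of $\mathcal R_n\gtrsim a_n$ used only $\alpha>2$, and it excludes $d\le4$.

Let $d\ge5$. If $1+q/4<\alpha<2+q/4$, then $\sqrt n\,b_n\to\infty$. If $\alpha\le1+q/4$, run the random-sign construction with smoothness $\alpha'=3/2+q/4>\alpha$. Its distributions still lie in $\mathcal P_d$, and it gives $\mathcal R_n\gtrsim n^{-(q+2)/(2q+6)}$, which is slower than root-$n$. ∎

### Proving Theorem 3.4

Here $b_n$, $S_\delta$ and $\ell^{\alpha+d-2}$ are all smaller than $n^{-1/2}$ by a power of $n$. There are $O(\log n)$ scales, so the proof of the upper bound gives

$$\widehat T-T=\sum_{t\ge\ell}Z_t+o_p(n^{-1/2}).$$

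Moreover, $\sigma_t/H_t\to0$ uniformly in $t$, since its logarithm is affine in $\theta$ and its endpoint values are $\sqrt n\,b_n$ and $\delta/h$.

Put $G_t=\omega DF_t(J)$. For each fixed $t$, (A.3) implies $\widehat G_t^\dagger\to G_t^\dagger$ in $L^2(P\otimes dz)$. By (A.1) and (A.5), and the same derivative bounds for $G_t$, both have norm $O(t^{d/2-2})$. This is summable over dyadic $t$ because $d\ge5$. By dominated convergence, $\sum_{t\ge\ell}\widehat\Psi_t$ converges in $L^2(P\otimes dz)$ to $\Psi=\sum G_t^\dagger$, where the last sum is over all dyadic $t\le1$. Hence $\widehat T-T$ equals the centered average of $\langle\Psi(z_i),W_i\rangle$ over $\mathcal I$, up to $o_p(n^{-1/2})$.

It remains to identify $\Psi$. Off the critical set, $\sum F_t$ is locally a finite sum and equals $A\,N(V)$. For a smooth variation $\dot U=(\dot U_1,\dot U_2,\dot U_3)$ supported there,

$$\int\langle\Psi,\dot U\rangle=\int\omega\{\dot U_1N(\nabla\varphi_j)+f\,DN(\nabla\varphi_j)\nabla\zeta_j\},\qquad\zeta=(f\Gamma)^{-1}(\dot U_3-\dot U_2\varphi).$$

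Integration by parts shows that $\langle\Psi(z),W\rangle$ is the $j$th bracket in the definition of $s$. It is square integrable because $\Psi\in L^2$, and its second term has conditional mean zero given $z$. Averaging over the two halves and over $j$ completes the proof. ∎
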